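# Selection of the deepest well and worst-case optimal control for elliptic hemivariational inequalities with a large parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady-state heat conduction in a domain of $\mathbb R^d$, $d\ge2$, with the law $-\partial u/\partial n\in\alpha\,\partial j(u)$ on a connected $C^2$ portion $\Gamma_3$ of the boundary, separated from the Dirichlet portion. The superpotential $j$ is locally Lipschitz and independent of the position. It satisfies a growth condition, and a sign condition only at infinity. We ask when, for almost every internal energy in $L^p$, $p>2d/(d+2)$, *all* states converge in $L^2$, as $\alpha\to\infty$, to the state with temperature $b$ on $\Gamma_3$. For $p=2$ and piecewise $C^1$ superpotentials, we prove this when $b$ is the unique global minimizer of $j$ and, in addition, $j$ is strictly monotone on each side of $b$ if $d=2,3$, or monotone on each side of $b$ if $d=4$. If $d\ge5$, no monotonicity is needed, and $j$ may have any number of wells. The same conditions give the convergence of the worst-case distributed optimal control problems. When $\Gamma_3$ is a connected component of the boundary, they are necessary for both conclusions.

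## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain whose boundary $\Gamma$ is divided into disjoint portions $\Gamma_1,\Gamma_2,\Gamma_3$, and let $n$ be the outward normal. We study the problem

$$-\Delta u=g\ \text{ in }\Omega,\qquad u|_{\Gamma_1}=0,\qquad -\partial_nu|_{\Gamma_2}=q,\qquad -\partial_nu|_{\Gamma_3}\in\alpha\,\partial j(u).\tag{1}$$

Here $\alpha>0$ is a heat transfer coefficient and $\partial j$ is the Clarke gradient of $j:\mathbb R\to\mathbb R$. The flux $q\in L^2(\Gamma_2)$ is fixed. The internal energy $g$ belongs to $L^p=L^p(\Omega)$, where $2d/(d+2)<p<\infty$. Given $b\in\mathbb R$, we write

$$H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad V_0=\{v\in V: v=0\text{ on }\Gamma_1\},$$
$$K=\{v\in V_0:v=b\text{ on }\Gamma_3\},\qquad K_0=\{v\in V_0:v=0\text{ on }\Gamma_3\},$$
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad \|v\|=a(v,v)^{1/2},\qquad L_g(v)=\int_\Omega gv-\int_{\Gamma_2}qv .$$

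The weak form of (1) is the hemivariational inequality

$$u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\ge L_g(v)\quad\text{for all }v\in V_0,\tag{2}$$

whose solution set is denoted by $T_\alpha(g)$. The expected limit is the unique solution of

$$u_g\in K,\qquad a(u_g,v)=L_g(v)\quad\text{for all }v\in K_0.\tag{3}$$

Gariboldi, Migórski, Ochal and Tarzia [9] proved that the states converge to $u_g$ under the sign condition

$$j^0(r;b-r)\le0\quad\text{for all }r\in\mathbb R,\tag{4}$$

with strict inequality for $r\ne b$. Under this hypothesis, Gariboldi and Tarzia [11] proved the convergence of distributed optimal controls, extending the quadratic case [10]. Bartman-Szwarc, Ochal and Tarzia [1] recently treated finite element approximations under the same hypothesis. These works allow $j$ to depend on the position, which we do not. However, they exclude every critical point of $j$ other than $b$, and hence all laws with a plateau or a second well. For boundary reactions with two wells of equal depth, see [3, 4].

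Since (2) may have many solutions, the cost of a control has to be specified. In [11] it is minimized over both the control and the state, which presumes that the most favorable state occurs. For that formulation the strict sign condition cannot be weakened (Remark 10). A controller who cannot choose the state is led instead to the worst-case cost

$$J_\alpha(g)=\sup_{u\in T_\alpha(g)}\frac12\|u-z_d\|_H^2+\frac Mp\|g\|_{L^p}^p,\tag{5}$$

where $z_d\in H$ and $M>0$. We compare it with

$$J(g)=\frac12\|u_g-z_d\|_H^2+\frac Mp\|g\|_{L^p}^p.\tag{6}$$

Our goal is to find the superpotentials for which all states converge for almost every $g$, and those for which the minimization of (5) converges to that of (6). Under the standing hypotheses of Section 2, the two questions have the same answer. For piecewise $C^1$ functions $j$ it reads as follows.

| Exponent | Case $p=2$ | Condition on $j$ |
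|---|---|---|
| $p>d$ | does not occur | (4), strict for $r\neq b$ |
| $d/2<p\le d$ | $d=2,3$ | strictly decreasing before $b$, strictly increasing after $b$ |
| $p=d/2$ | $d=4$ | (4), and $b$ is the unique global minimizer |
| $p<d/2$ | $d\ge5$ | $b$ is the unique global minimizer |

Each condition is sufficient, and it is necessary if $\Gamma_3$ is a connected component of $\Gamma$. All four regimes occur in dimension three as $p$ varies. The last line is a Maxwell rule: only the deepest well survives, although no minimality or stability of the states is assumed.

The mechanism is nucleation. An arbitrarily small singular source raises the temperature above $b$ on a boundary disc of radius of order $1/\alpha$. The resulting lower bound then spreads over $\Gamma_3$, and a sink gives the upper bound. Sliding a compactly supported subsolution, obtained from an area condition, is a classical idea for interior reactions; see Clément and Sweers [6], and also [7]. We adapt it to multivalued boundary laws, and we slide along paths that avoid the singularities of an arbitrary $g\in L^p$.

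Section 2 contains the hypotheses and auxiliary results. Section 3 proves the convergence of the states, and Section 4 proves that the conditions are necessary. Section 5 treats the control problems.

## 2. Preliminaries

**Definition 1** ([5]). For a locally Lipschitz function $j:\mathbb R\to\mathbb R$, set
$$j^0(r;s)=\limsup_{r'\to r,\ t\downarrow0}\frac{j(r'+ts)-j(r')}{t},\qquad \partial j(r)=\{\xi:\ \xi s\le j^0(r;s)\text{ for all }s\}.$$

The functions $j^0$ and $\overline f=\max\partial j$ are upper semicontinuous, and $\underline f=\min\partial j$ is lower semicontinuous. The following hypotheses are assumed throughout.

$\underline{H(\Gamma)}$: $\Omega$ is Lipschitz and $|\Gamma_1|>0$. The portion $\Gamma_3$ is nonempty, connected, relatively open and at positive distance from $\Gamma_1$. The boundary is $C^2$ near each point of $\Gamma_3$, and the edge $S=\overline{\Gamma_3}\setminus\Gamma_3$ has finite $(d-2)$-dimensional Hausdorff measure.

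$\underline{H(j)}$: $j$ is locally Lipschitz, $|\partial j(r)|\le c_0+c_1|r|$, and there is $R_0>|b|$ such that $r\xi\ge0$ whenever $|r|\ge R_0$ and $\xi\in\partial j(r)$.

We average the expression in (4) and define

$$\hat\jmath(r)=-\int_0^1j^0\big(r+t(b-r);\,b-r\big)\,dt=\begin{cases}\int_b^r\underline f,& r\ge b,\\[1mm] \int_b^r\overline f,& r\le b.\end{cases}$$

If $\partial j$ is single-valued almost everywhere, then $\hat\jmath=j-j(b)$. In general $\hat\jmath\,'\in\partial j$ a.e., so $\partial\hat\jmath\subset\partial j$ by [5, Theorem 2.5.1]. By the same theorem, (4) holds exactly when $\hat\jmath$ is nonincreasing on $(-\infty,b]$ and nondecreasing on $[b,\infty)$. By $H(j)$, the function $\hat\jmath$ attains its minimum.

Consider the conditions

- $(A_1)$: $j^0(r;b-r)<0$ for $r\ne b$;
- $(A_2)$: $\hat\jmath$ is strictly decreasing on $(-\infty,b]$ and strictly increasing on $[b,\infty)$;
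- $(A_3)$: (4) holds, and $\hat\jmath(r)>0$ for $r\ne b$;
- $(A_4)$: $\hat\jmath(r)>0$ for $r\ne b$.

Each implies the next, and no implication can be reversed. For $b=0$ this is shown, in order, by
$$j'(r)=r\min\{1,|r-1|\},\qquad j(r)=\min\{|r|,1\},\qquad j(r)=\min\{r^2,(r-2)^2+1\}.$$
Our main hypothesis is

$\underline{(A)}$: $(A_1)$ holds if $p>d$; $(A_2)$ if $d/2<p\le d$; $(A_3)$ if $p=d/2$; and $(A_4)$ if $p<d/2$.

The substitution $(u,g,q,b,j(r))\mapsto(-u,-g,-q,-b,j(-r))$ preserves all hypotheses. We refer to it as *symmetry*.

We write $\delta=\operatorname{dist}(\cdot,\Gamma)$, which is $C^2$ in $\overline\Omega$ near each point of $\Gamma_3$, and $D(x,r)=\Gamma_3\cap B(x,r)$. Mean values are denoted by $\operatorname{avg}$. The function $\omega\in V_0$ is defined by $\omega=1$ on $\Gamma_3$ and $a(\omega,\cdot)=0$ on $K_0$; it is nonnegative. The half-ball $B_R^+=\{|z|<R,\ z_d>0\}$ has flat face $B_R'$, and the rest of its boundary is called the *cap*.

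We use three standard facts.

**(F1)** ([12, Chapter 2]) Let $v\in V$ and $2d/(d+2)<s<\infty$. Suppose that, near a point of $\Gamma_3$, $\Delta v\in L^s$ and $v$ has constant Dirichlet data or zero Neumann data. Then $v\in W^{2,s}$ near that point, with the usual local estimate.

**(F2)** ([2]) A characteristic function in $H^{1/2}_{\rm loc}(\Gamma_3)$ is constant. By truncation, if the trace $\theta$ of a function in $V$ omits an interval $(s,t)$ a.e. on $\Gamma_3$, then $\theta\le s$ a.e. or $\theta\ge t$ a.e.

**(F3)** (Stampacchia's truncation estimate [15]) Let $W\in H^1(B_R^+)$ be nonpositive on the cap, and let $A$ be a matrix field with $|A-I|\le\frac12$. If $\int A\nabla W\cdot\nabla\varphi\le\int P\cdot\nabla\varphi$ for all $\varphi=(W-t)^+$, $t\ge0$, then $W\le C(R,d)\|P\|_{L^{2d}}$.

**Lemma 2.** *(i) A function $u\in V_0$ belongs to $T_\alpha(g)$ if and only if there is $\xi\in L^2(\Gamma_3)$ with $\xi\in\partial j(u)$ a.e. and*
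$$a(u,v)+\alpha\int_{\Gamma_3}\xi v=L_g(v)\quad\text{for all }v\in V_0.\tag{7}$$
*(ii) Let $\tilde\jmath$ be locally Lipschitz with $\partial\tilde\jmath$ of at most linear growth. If $u$ is a local minimizer in $V_0$ of*
$$\tfrac12\|u\|^2+\alpha\int_{\Gamma_3}\tilde\jmath(u)-L_g(u)\tag{8}$$
*and $\partial\tilde\jmath(u)\subset\partial j(u)$ a.e. on $\Gamma_3$, then $u\in T_\alpha(g)$.*

*Proof.* If (2) holds, then $L_g-a(u,\cdot)$ depends only on the trace on $\Gamma_3$. It is dominated by $v\mapsto\alpha\int_{\Gamma_3}j^0(u;v)$, which is continuous and sublinear on $L^2(\Gamma_3)$. The Hahn–Banach theorem gives $\xi$. The converse is immediate. For (ii), apply Fatou's lemma to the difference quotients of (8). ∎

Minimizing (8) with $\tilde\jmath=\hat\jmath$ shows that $T_\alpha(g)\neq\emptyset$. Testing (7) with $u$ shows that $T_\alpha(g)$ is bounded in $V$, locally uniformly in $(\alpha,g)$.

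**Lemma 3.** *Let $z_k\in V_0$ satisfy $a(z_k,\cdot)=0$ on $K_0$, and $|z_k|\le W$ for a fixed $W\in V$. If $z_k\to0$ in $L^2(\Gamma_3)$, then $z_k\to0$ in $H$.*

*Proof.* The edge $S$ has zero capacity (see [8, Section 4.7]; it is finite if $d=2$). So there are nonnegative $\eta\in V$ of arbitrarily small norm with $\eta\ge1$ near $S$. Given $\sigma>0$, choose first $N$ and then $\eta$ so that $Y=N\eta+(W-N)^+$ satisfies $\|Y\|_V\le\sigma$. Note that $Y\ge W$ near $S$.

Let $y_k\in(z_k-Y)^++K_0$ satisfy $a(y_k,\cdot)=0$ on $K_0$. Its trace on $\Gamma_3$ is supported in a fixed compact subset. Take a smooth $\chi$ equal to $1$ on that subset, with support meeting $\Gamma$ only in $\Gamma_3$. Let $\pi\in K_0$ solve $a(\pi,v)=\int_\Omega y_kv$ on $K_0$. Since $(1-\chi)y_k\in K_0$, (F1) gives
$$\|y_k\|_H^2=\int_\Omega\chi y_k^2-a(\pi,\chi y_k)=-\int_{\Gamma_3}y_k\,\partial_n\pi\le C_\sigma\|y_k\|_H\|z_k\|_{L^2(\Gamma_3)}.$$
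Thus $y_k\to0$ in $H$.

Next, $\varphi=(z_k-y_k-Y)^+\in K_0$ satisfies $\|\varphi\|^2=-a(Y,\varphi)$, so $\|\varphi\|\le\sigma$. Hence $\limsup\|z_k^+\|_H\le C\sigma$. The same argument applies to $-z_k$. ∎

**Lemma 4.** *Let $d\ge3$ and $w\in W^{1,p}_{\rm loc}(\Gamma_3)$. There is a set $\Sigma\subset\Gamma_3$ of full measure with the following property. For any two points of $\Sigma$ and any third point $x_0$, there are a compact connected set $E\subset\Gamma_3\setminus\{x_0\}$ containing the two points and a continuous function $w^*$ on $E$ such that*
$$\lim_{r\to0}\ \sup_{x\in E}\ \operatorname*{avg}_{D(x,r)}|w-w^*(x)|=0.\tag{9}$$

*Proof.* Use a countable atlas of relatively compact charts onto balls of $\mathbb R^{d-1}$. In a chart, extend $w$ to $W^{1,p}(\mathbb R^{d-1})$. Since $p>1$, the Hardy–Littlewood maximal function $\mathcal M$ of $|\nabla w|$ is in $L^p$. By Fubini's theorem, $\int_I\mathcal M<\infty$ for the segment $I=[x,y]$, for almost every pair $(x,y)$.

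Let $I$ be such a segment and $z\in I$. If $z'\in I$ and $|z'-z|=t$, then $\operatorname{avg}_{B(z,t)}|\nabla w|\le C\mathcal M(z')$. Poincaré's inequality on dyadic balls therefore shows that $w$ has a Lebesgue value $w^*(z)$ and that, for small $r$,
$$\operatorname*{avg}_{B(z,r)}|w-w^*(z)|\le C\int_0^{2r}\operatorname*{avg}_{B(z,t)}|\nabla w|\,dt\le C\int_{I\cap B(z,2r)}\mathcal M .$$
The last term tends to zero uniformly on $I$. In particular, $w^*$ is continuous on $I$, being a uniform limit of averages.

Let $\Sigma$ consist of the points $x$ such that, in each chart containing $x$, we have $\int_{[x,y]}\mathcal M<\infty$ for almost every $y$. Two points of $\Sigma\setminus\{x_0\}$ in one chart are joined by two such segments. Since $d-1\ge2$, these can be chosen to avoid $x_0$. A finite chain of overlapping charts completes the proof. ∎

## 3. Asymptotic behavior of the system states

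**Definition 5.** An internal energy $g\in L^p$ is *selective* if
$$\sup_{u\in T_\alpha(g)}\|u-u_g\|_H\to0\quad\text{as }\alpha\to\infty.$$
Following [13], a Borel subset of $L^p$ is *prevalent* if some compactly supported probability measure gives full measure to all its translates. This is the meaning of "almost every $g$".

We first construct the profile that carries the lower bound along $\Gamma_3$.

**Lemma 6.** *Assume $(A_4)$, and let $\sigma\in(0,1)$ and $\Lambda>|b|+2$. There are $\beta\in(b-\sigma,b)$, $R>1$, a continuous function $F$ with $F>\overline f$ on $[-\Lambda+1,\beta]$, and $v\in W^{1,2d}(B_R^+)$ such that:*

- *$-\Lambda\le v\le\beta$, and $v=-\Lambda$ on the cap;*
- *the trace of $v$ on $B_R'$ is radial, and $v>b-\sigma$ on $B_1'$;*
- *for all $\varphi\in H^1(B_R^+)$ vanishing on the cap,*
$$\int_{B_R^+}\nabla v\cdot\nabla\varphi+\int_{B_R'}F(v)\varphi=0.\tag{10}$$

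*Proof.* On $[-\Lambda,b]$, the upper semicontinuous function $\overline f$ can be approximated in $L^1$ by continuous functions $F_0>\overline f$. Since $\hat\jmath$ has a positive minimum on $[-\Lambda,b-\sigma]$, we can arrange that $G_0(r)=\int_b^rF_0$ is positive there. Changing $F_0$ on a short initial part of $[-\Lambda,-\Lambda+1]$, we keep this property and obtain $F_0(-\Lambda)=0$.

We have $G_0(b)=0$ and $F_0(b)>\overline f(b)\ge0$, because $0\in\partial\hat\jmath(b)$. Hence $G_0$ attains a negative minimum at some $\beta\in(b-\sigma,b)$, and $F_0(\beta)=0$. Put $F=F_0$ on $[-\Lambda,\beta]$ and $F=0$ elsewhere. Then $G(r)=\int_\beta^rF$ is bounded and nonnegative, and $G\ge c>0$ on $(-\infty,b-\sigma]$.

Let $v$ minimize $\frac12\int_{B_R^+}|\nabla v|^2+\int_{B_R'}G(v)$ subject to $v=-\Lambda$ on the cap. Truncation gives $-\Lambda\le v\le\beta$. Symmetric decreasing rearrangement of $v+\Lambda$ in the variables $z'=(z_1,\dots,z_{d-1})$ does not increase the energy [14]. We may therefore take $v$ radial and nonincreasing in $|z'|$.

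Equation (10) is the Euler equation. It shows that the even reflection of $v+\Lambda$ lies in $H_0^1(B_R)$ and that its Laplacian is the divergence of a bounded field. The Calderón–Zygmund estimate gives $v\in W^{1,2d}$, so $v$ is continuous up to the boundary.

Finally, compare $v$ with $-\Lambda+(\beta+\Lambda)\chi(z/R)$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1-\tau}$. This gives
$$c\,\big|B_R'\cap\{v\le b-\sigma\}\big|\le C_\tau R^{d-2}+C\tau R^{d-1}.$$
For small $\tau$ and then large $R$, the set on the left occupies less than half of $B_R'$. By radial monotonicity, $v>b-\sigma$ on $B_1'$. ∎

Let $\lambda(r)=\log(e\operatorname{diam}\Omega/r)$. For $x\in\Gamma_3$ and $r=|y-x|$, define
$$h_x(y)=\begin{cases}0,&p>d,\\ 1/(r\lambda(r)),&d/2<p\le d,\\ 1/(r^2\lambda(r)),&p=d/2,\\ r^{-\gamma},&p<d/2,\end{cases}$$
where $\gamma\in(2,d/p)$ is fixed in the last case. In every case $h_x\in L^p$. The last two cases occur only when $d\ge3$.

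**Theorem 7.** *Assume $H(\Gamma)$, $H(j)$ and $(A)$. For each $g\in L^p$ there is a set $\Sigma_g\subset\Gamma_3$ of full measure, independent of $j$, such that*
$$f=g+\varepsilon\,(h_{x_+}-h_{x_-})$$
*is selective for every $\varepsilon>0$ and all distinct $x_+,x_-\in\Sigma_g$. If $p\ge d/2$, the states for $f$ also converge in $V$. In particular, the selective energies are dense and prevalent in $L^p$.*

*Proof.* Write $h_\pm=h_{x_\pm}$, $r=|y-x_+|$ and $\ell=\log\lambda(r)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The set $\Sigma_g$ is specified below in each case. Given $\alpha_k\to\infty$ and $u_k\in T_{\alpha_k}(f)$, it suffices to find a subsequence converging to $u_f$.

**Step 1. A comparison principle.** Define $w_0,w\in V_0$ by
$$a(w_0,v)=\int_\Omega|g|v+\int_{\Gamma_2}|q|v,\qquad a(w-w_0,v)=\varepsilon\int_\Omega h_-v\qquad(v\in V_0).$$
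Then $w\ge0$, and $w-w_0$ is continuous on $\Gamma_3\setminus\{x_-\}$ by (F1). For $u\in T_\alpha(f)$, put $\tilde u=u+w\ge u$. By (7),
$$a(\tilde u,\varphi)+\alpha\int_{\Gamma_3}\xi\varphi\ge\varepsilon\int_\Omega h_+\varphi\qquad(0\le\varphi\in V_0).\tag{11}$$
We have $\xi\le0$ where $\tilde u<-R_0$. Testing with $(\tilde u+R_0)^-$ gives
$$\tilde u\ge-R_0.\tag{12}$$
Together with symmetry, this bounds $|u|$ by a function in $V$ independent of $\alpha$ and $u$.

Let $\rho$ be small, and let $Z$ be $C^2$ on the closure of $\Omega\cap B(x_+,\rho)$. Suppose that
$$Z\le-R_0\ \text{ near }r=\rho,\qquad-\Delta Z\le\varepsilon h_+,\qquad\partial_nZ+\alpha\xi\le0\ \text{ on }D(x_+,\rho)\cap\{\tilde u<Z\}.\tag{13}$$
Then $\tilde u\ge Z$ in $\Omega\cap B(x_+,\rho)$. Indeed, by (12), $\varphi=(Z-\tilde u)^+$ extends by zero to an element of $V_0$. By (11),
$$\|\varphi\|^2\le\int_\Omega(-\Delta Z-\varepsilon h_+)\varphi+\int_{\Gamma_3}(\partial_nZ+\alpha\xi)\varphi\le0 .$$

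**Step 2. Compactness for $p\ge d/2$, and the case $p>d$.** Here (4) holds, and we argue as in [9, 11]. Testing (2) with $u_f-u_k$ gives
$$\|u_k-u_f\|^2-\alpha_k\int_{\Gamma_3}j^0(u_k;b-u_k)\le L_f(u_k-u_f)-a(u_f,u_k-u_f).\tag{14}$$
Along a subsequence, $u_k\rightharpoonup u_\infty$ in $V$, with convergence a.e. in $\Omega$ and on $\Gamma_3$. Moreover, $a(u_\infty,\cdot)=L_f$ on $K_0$. By Fatou's lemma, the trace $\theta$ of $u_\infty$ on $\Gamma_3$ omits a.e. the open set
$$O=\{s:\ j^0(s;b-s)<0\}.$$
If $\theta=b$, then $u_\infty=u_f$, and (14) gives strong convergence in $V$. Under $(A_1)$ we have $O=\mathbb R\setminus\{b\}$, which settles $p>d$ with $\Sigma_g=\Gamma_3$. In the next two cases, symmetry reduces the proof to showing $\theta\ge b$.

**Step 3. The case $d/2<p\le d$.** Let $\Sigma_g$ be the set of Lebesgue points of $\partial_nu_g$ on $\Gamma_3$. By $(A_2)$, the set $O$ is dense, so $\theta$ is a constant $c$ by (F2). Suppose $c<b$ and fix $c'\in(c,b)$. By (F1), $u_\infty$ is continuous near $x_+$, so $u_\infty<c'$ there.

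Let $\eta\ge0$ be smooth and supported in this neighborhood. Let $\zeta$ be Lipschitz and nonincreasing, equal to $1$ on $(-\infty,c']$ and to $0$ on $[b,\infty)$. Test (7) with $\eta\zeta(u_k)$. Since $\zeta'\le0$ and $\xi_k\zeta(u_k)\le0$, we obtain
$$\int_\Omega\zeta(u_k)\nabla u_k\cdot\nabla\eta\ge\int_\Omega f\eta\,\zeta(u_k).$$
In the limit, $a(u_\infty,\eta)\ge\int_\Omega f\eta$. Thus $\partial_nu_\infty\ge0$ a.e. near $x_+$.

On the other hand,
$$u_\infty=u_g+(c-b)\omega+\varepsilon(\pi_+-\pi_-),$$
where $\pi_\pm\in K_0$ solve $a(\pi_\pm,v)=\int_\Omega h_\pm v$ on $K_0$. The functions $\omega$ and $\pi_-$ are $C^1$ near $x_+$. If $\chi$ is a cutoff at $x_+$, then $\Theta=\chi\delta\ell$ belongs to $K_0\cap W^{2,d}$ and satisfies $|\Delta\Theta|\le Ch_+$. The maximum principle gives $C\pi_+\ge\Theta$, hence $\partial_n\pi_+\le-\ell/C$ near $x_+$. The mean of $\partial_nu_\infty$ over $D(x_+,\rho)$ therefore tends to $-\infty$ as $\rho\to0$, a contradiction.

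**Step 4. The case $p=d/2$.** Replacing $|g|$ by $\min\{|g|,i\}$ in the definition of $w_0$ gives functions $w_{0,i}$, continuous on $\Gamma_3$, which increase to $w_0$. Let $\Sigma_g$ consist of the Lebesgue points $x$ of $w_0|_{\Gamma_3}$ whose Lebesgue value is $\sup_iw_{0,i}(x)$. Then $x_+$ is a Lebesgue point of $w|_{\Gamma_3}$, and the essential lower limit of this trace at $x_+$ is at least $w(x_+)$.

Suppose $\theta<b$ on a set of positive measure. By $(A_3)$, the set $O$ accumulates at $b$ from the left. Hence (F2) gives $\theta\le s$ a.e. for some $s<b$. Put
$$\sigma=\min\{1,(b-s)/3\},\qquad T=b+w(x_+)-\sigma.$$
Choose $\rho<1$ so small that $w\ge T-b$ a.e. on $D(x_+,\rho)$ and $|\Delta\delta|\le\varepsilon h_+/2$ for $r<\rho$. Define
$$Z=T+\delta-(T+R_0+1)\,\psi(\ell/N).$$
Since $|\partial_nr|\le Cr$ on $D(x_+,\rho)$, we have
$$|\Delta\psi(\ell/N)|\le Ch_+/N,\qquad|\partial_n\psi(\ell/N)|\le C/N.$$
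For large $N$, it follows that $Z\le-R_0$ for $r\ge\rho/2$, that $-\Delta Z\le\varepsilon h_+$, and that $\partial_nZ\le0$. At points of $D(x_+,\rho)$ where $\tilde u_k<Z$, we have $u_k<T-w\le b$, so $\xi_k\le0$. Thus (13) holds for every $k$.

Consequently, $\theta\ge b-\sigma-(w-w(x_+))$ in a fixed neighborhood of $x_+$. Since $x_+$ is a Lebesgue point, $\theta>b-2\sigma>s$ on a set of positive measure. This is a contradiction.

**Step 5. The case $p<d/2$: nucleation.** Fix $T>-R_0$ and $R>0$. We claim that, for large $\alpha$ and all $u\in T_\alpha(f)$,
$$\tilde u\ge T\quad\text{a.e. on }D(x_+,R/\alpha).\tag{15}$$
Take $\rho=3R/\alpha$ and
$$Z=T+1-e^{-N\alpha\delta}-(T+R_0+1)\big(1-\psi(\alpha r/R)\big).$$
Then $Z\le-R_0$ for $r\ge2R/\alpha$. On $\Gamma_3$ we have $Z\le T$ and $\partial_nZ\le(C-N)\alpha$, with $C$ independent of $N$ and $\alpha$.

By $H(j)$, $\sup_{s\le T}\overline f(s)$ is finite. A fixed large $N$ therefore ensures the last condition in (13). Finally, since $\gamma>2$,
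$$|\Delta Z|\le C_N\alpha^2\le\varepsilon(\alpha/3R)^\gamma\le\varepsilon h_+$$
for large $\alpha$. This proves (15).

**Step 6. The case $p<d/2$: propagation.** By (F1), the trace of $w_0$ lies in $W^{1,p}_{\rm loc}(\Gamma_3)$. Let $\Sigma_g$ be the set given by Lemma 4 for this trace. Fix $x_1\in\Sigma_g\setminus\{x_\pm\}$ and $\sigma\in(0,1)$, and let $E$ join $x_+$ to $x_1$ while avoiding $x_-$. Since $w-w_0$ is continuous near $E$, (9) holds for $w$, with $w^*\ge0$.

Apply Lemma 6 with $\Lambda=R_0+2+\max_Ew^*$. Write the trace of $v$, extended by $-\Lambda$, as $\bar v(|z'|)$; the function $\bar v$ is uniformly continuous. By upper semicontinuity and compactness, there is $\kappa\in(0,1/3)$ such that
$$\overline f(s')\le F(s)\qquad\text{if }s\in[-\Lambda+1,\beta]\text{ and }|s'-s|\le4\kappa.\tag{16}$$
For $u\in T_\alpha(f)$ and $x\in E$, consider the inequalities
$$\tilde u(y)-w^*(x)\ge\bar v(\alpha|y-x|)\pm\kappa\quad\text{for a.e. }y\in\Gamma_3,$$
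which we call $P_+(x)$ and $P_-(x)$. We claim that $P_-(x)$ implies $P_+(x)$ for all large $\alpha$, uniformly in $x$ and $u$.

Write $\Gamma$ near $x$ as the graph of a function $\Psi$ over its tangent plane, with $\Omega$ above it. Put
$$\Phi(z)=x+\big(z'/\alpha,\ z_d/\alpha+\Psi(z'/\alpha)\big),\qquad U=\tilde u\circ\Phi-w^*(x).$$
We also regard $u$, $w$ and $\xi$ as functions of $z$. By (12), $U\ge-\Lambda+2$. By (11),
$$\int_{B_R^+}A\nabla U\cdot\nabla\varphi+\int_{B_R'}\mu\,\xi\varphi\ge0\tag{17}$$
for all $\varphi\ge0$ vanishing on the cap. Here $|A-I|+|\mu-1|\le C/\alpha$, uniformly on $E$. Since $\alpha|\Phi(z',0)-x|=|z'|+O(1/\alpha)$, the inequality $P_-(x)$ gives $U\ge v-2\kappa$ on $B_R'$ for large $\alpha$.

Let
$$W=v+3\kappa-U,\qquad X=B_R'\cap\{|w-w^*(x)|>\kappa\}.$$
Then $W<0$ on the cap, and $|X|\to0$ uniformly in $x$ by (9). On $B_R'\cap\{W>0\}$ we have $|U-v|\le3\kappa$, and hence $v\ge-\Lambda+1$. At points of this set outside $X$, we have $|u-v|\le4\kappa$, so $\xi\le F(v)$ by (16). At its points in $X$, we have $u\le b+1+\max_Ew^*$, so $\xi\le C$. Therefore
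$$\mu\xi-F(v)\le Q:=C(\alpha^{-1}+\mathbf 1_X)\quad\text{on }B_R'\cap\{W>0\}.$$
For $\varphi=(W-t)^+$ with $t\ge0$, (10) and (17) yield
$$\int_{B_R^+}A\nabla W\cdot\nabla\varphi\le\int_{B_R^+}(A-I)\nabla v\cdot\nabla\varphi+\int_{B_R'}Q\varphi=\int_{B_R^+}\big[(A-I)\nabla v-Q(z')e_d\big]\cdot\nabla\varphi .$$
The field in brackets tends to zero in $L^{2d}$, uniformly in $x$ and $u$. By (F3), $W\le\kappa$ for large $\alpha$, that is, $U\ge v+2\kappa$. This gives $P_+(x)$ on $D(x,R/\alpha)$. Outside this disc, $\bar v=-\Lambda$ and $P_+(x)$ follows from (12). The claim is proved.

Fix such an $\alpha$. By uniform continuity of $\bar v$ and $w^*$, the inequality $P_+(x)$ implies $P_-(x')$ for all $x'\in E$ within a positive distance of $x$ that does not depend on $x$. Moreover, $P_-(x_+)$ holds for large $\alpha$, by (12) and by (15) with $T=b+w^*(x_+)$. Since $E$ is connected, $P_+(x_1)$ holds. In particular,
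$$u\ge b-\sigma-|w-w^*(x_1)|\quad\text{a.e. on }D(x_1,1/\alpha).\tag{18}$$

Let $m_k=\min\{1,(b-u_k)^+\}$. Since $\sigma$ is arbitrary, (9) and (18) give $\operatorname{avg}_{D(x_1,1/\alpha_k)}m_k\to0$ for almost every $x_1$. Integrating in $x_1$, and using dominated convergence and Fubini's theorem, we obtain $m_k\to0$ in $L^1_{\rm loc}(\Gamma_3)$. By symmetry, $u_k\to b$ in measure on $\Gamma_3$. The bound of Step 1 gives convergence in $L^2(\Gamma_3)$, and Lemma 3 gives $u_k\to u_f$ in $H$.

**Step 7. Density and prevalence.** Density follows by letting $\varepsilon\to0$. The map $(\alpha,g)\mapsto\sup_{u\in T_\alpha(g)}\|u-u_g\|_H$ is upper semicontinuous, because the solution sets are locally bounded in $V$ and (2) passes to weak limits. Hence the selective energies form a Borel set.

Choose $x_+$ and $x_-$ independently and uniformly in a compact subset of $\Gamma_3$ of positive measure. Since $x\mapsto h_x$ is continuous into $L^p$, the law of $h_{x_+}-h_{x_-}$ has compact support. By the preceding steps, it gives full measure to every translate of the set of selective energies. ∎

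## 4. Necessity of the hypothesis

We now show that, when $(A)$ fails, there is an unwanted state which no vanishing change of the internal energy can remove.

**Theorem 8.** *Assume $H(\Gamma)$ and $H(j)$, and let $\Gamma_3$ be a connected component of $\Gamma$. If $(A)$ fails, there is $g_0\in L^\infty(\Omega)$ such that*
$$\liminf_{\alpha\to\infty}\ \sup_{u\in T_\alpha(g_\alpha)}\|u-u_{g_0}\|_H>0$$
*whenever $g_\alpha\to g_0$ in $L^p$. In particular, the selective energies are not dense.*

*Proof.* **Step 1. Reduction.** In each case below we choose a level $c\ne b$ and a number $t\in\{0,1\}$. By symmetry we may assume $c>b$. Let $u_0$ solve (3) with $g=0$. Let $\chi$ be smooth, equal to $1$ near $\Gamma_3$, and supported in a thin collar of $\Gamma_3$. Set
$$\bar u=\chi\,(c+t\delta)+(1-\chi)u_0,\qquad g_0=-\Delta\bar u\in L^\infty(\Omega).$$
Then $\bar u=u_{g_0}+(c-b)\omega$.

Let $\pi_\alpha\in K_0$ solve $a(\pi_\alpha,v)=\int_\Omega(g_\alpha-g_0)v$ on $K_0$, and put $\phi_\alpha=-\partial_n\pi_\alpha$ on $\Gamma_3$. Then $\pi_\alpha\to0$ in $V$, and also in $W^{2,p}$ near $\Gamma_3$, while $\phi_\alpha\to0$ in $V_0^*$. For $u=\bar u+\pi_\alpha+v$, the functional (8) with $g=g_\alpha$ equals, up to a constant,
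$$\mathcal E(v)=\tfrac12\|v\|^2+\alpha\int_{\Gamma_3}\tilde\jmath(c+v)-\int_{\Gamma_3}(t+\phi_\alpha)v .$$
It suffices to find states $u_\alpha=\bar u+\pi_\alpha+v_\alpha\in T_\alpha(g_\alpha)$ with $v_\alpha^-\to0$ in $H$. Indeed, in that case
$$\liminf\|u_\alpha-u_{g_0}\|_H\ge(c-b)\|\omega\|_H>0.$$
The next four steps cover every way in which $(A)$ can fail.

**Step 2. $(A_4)$ fails.** Then $\hat\jmath$ has a global minimizer $c\ne b$. Take $t=0$ and $\tilde\jmath=\hat\jmath$, and let $v_\alpha$ minimize $\mathcal E$. The inequality $\mathcal E(v_\alpha)\le\mathcal E(0)$ gives $\|v_\alpha\|\le2\|\phi_\alpha\|_{V_0^*}\to0$. Lemma 2 gives the required state.

**Step 3. $p\ge d/2$ and (4) fails.** Put $s=d-1$ if $d\ge3$, and $s=p$ if $d=2$. Let $m=2s/(s-1)>2$ and $m'=m/(m-1)$. The trace theorems give $\phi_\alpha\to0$ in $L^s(\Gamma_3)$ and a continuous trace from $V$ into $L^m(\Gamma_3)$.

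Up to symmetry, there are $b\le r_1<r_2$ with $\hat\jmath(r_2)<\hat\jmath(r_1)$. For small $\eta>0$, the function $\hat\jmath(r)+\eta r$ attains its minimum over $[r_1,r_2]$ at a point $c>r_1$. Thus $\hat\jmath(c-y)-\hat\jmath(c)\ge\eta y$ for $0\le y\le c-r_1$. Since $\hat\jmath$ is bounded below,
$$\hat\jmath(c-y)-\hat\jmath(c)\ge\eta y-Cy^m\quad\text{for all }y\ge0.\tag{19}$$

Take $t=0$ and $\tilde\jmath=\hat\jmath$. Let $v_\alpha$ minimize $\mathcal E$ on the weakly closed set
$$\{v\in V_0:\ \|v^-\|\le\rho_\alpha\},\qquad\rho_\alpha=\nu\,\alpha^{-1/(m-2)},$$
where $\nu>0$. Put $y=v_\alpha^-$. The inequality $\mathcal E(v_\alpha)\le\mathcal E(v_\alpha^+)$ and (19) give
$$\tfrac12\|y\|^2\le\int_{\Gamma_3}(|\phi_\alpha|-\alpha\eta)^+y+C\alpha\|y\|^m .$$
For a fixed small $\nu$, the last term is at most $\frac14\|y\|^2$. Since $s/m'=1+1/(m-2)$, we obtain
$$\|y\|\le C\big\|(|\phi_\alpha|-\alpha\eta)^+\big\|_{L^{m'}(\Gamma_3)}\le C(\alpha\eta)^{-1/(m-2)}\|\phi_\alpha\|_{L^s(\Gamma_3)}^{s/m'}=o(\rho_\alpha).$$
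The constraint is therefore inactive for large $\alpha$. As $v\mapsto v^-$ is continuous in $V$, the function $v_\alpha$ is a local minimizer of $\mathcal E$, and Lemma 2 applies.

**Step 4. $p>d/2$, (4) holds and $(A_2)$ fails.** Then $\hat\jmath$ is constant on an open interval $I$ not containing $b$, so $0\in\partial j$ on $I$. Take $c\in I$ and $t=0$. Let $y_\alpha\in V_0$ solve $a(y_\alpha,v)=\int_\Omega(g_\alpha-g_0)v$ on $V_0$. Then $y_\alpha\to0$ in $V$, and uniformly on $\Gamma_3$ by (F1). For large $\alpha$, the function $\bar u+y_\alpha$ satisfies (7) with $\xi=0$. We take $v_\alpha=y_\alpha-\pi_\alpha$.

**Step 5. $p>d$, (4) holds and $(A_1)$ fails.** Then $0\in\partial j(c)$ for some $c\ne b$. Take $t=1$ and $\tilde\jmath(r)=j(\max\{r,c\})$. This function is bounded below, and $\partial\tilde\jmath(r)\subset\partial j(r)$ for $r\ge c$. If $v_\alpha$ minimizes $\mathcal E$, comparison with $v_\alpha^+$ gives
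$$\tfrac12\|v_\alpha^-\|^2+\int_{\Gamma_3}(1+\phi_\alpha)v_\alpha^-\le0 .$$
Since $p>d$, we have $\phi_\alpha\to0$ uniformly. Hence $v_\alpha\ge0$ for large $\alpha$, and Lemma 2 applies.

Finally, if selective energies accumulated at $g_0$, a diagonal choice would give a family $g_\alpha\to g_0$ contradicting what we have proved. ∎

## 5. Asymptotic behavior of the optimal controls

The functional $J$ is continuous, coercive and strictly convex, so it has a unique minimizer $g^*$. We do not claim that $J_\alpha$ attains its infimum. We call a family $(g_\alpha)$ *almost optimal* if $J_\alpha(g_\alpha)-\inf J_\alpha\to0$. This includes optimal controls whenever they exist.

**Theorem 9.** *Assume $H(\Gamma)$ and $H(j)$. If $(A)$ holds, then for all $z_d\in H$ and $M>0$:*

1. *$\inf J_\alpha\to J(g^*)$ as $\alpha\to\infty$;*
2. *every almost optimal family converges strongly to $g^*$ in $L^p$;*
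3. *there is an almost optimal family with $\sup_{u\in T_\alpha(g_\alpha)}\|u-u_{g^*}\|_H\to0$.*

*Conversely, suppose that $\Gamma_3$ is a connected component of $\Gamma$. If assertion 1 holds for one $M>0$ and all $z_d\in H$, then $(A)$ holds.*

*Proof.* Define
$$e_\alpha(g)=\inf_{g'\in L^p}\Big(\|g'-g\|_{L^p}+\sup_{u\in T_\alpha(g')}\|u-u_g\|_H\Big).$$
These functions are Lipschitz in $g$, uniformly in $\alpha$. Hence $\mathcal S=\{g:e_\alpha(g)\to0\}$ is closed. It contains every selective energy.

**Step 1. The upper bound.** Under $(A)$, Theorem 7 gives $\mathcal S=L^p$. Thus there are $\tilde g_\alpha\to g^*$ such that $\sup_{u\in T_\alpha(\tilde g_\alpha)}\|u-u_{g^*}\|_H\to0$. It follows that $J_\alpha(\tilde g_\alpha)\to J(g^*)$, and so
$$\limsup_{\alpha\to\infty}\,\inf J_\alpha\le J(g^*).$$

**Step 2. The lower bound and strong convergence.** Let $(g_\alpha)$ be almost optimal and let $\alpha_k\to\infty$. By Step 1, $g_k=g_{\alpha_k}$ is bounded, so $g_k\rightharpoonup g$ along a subsequence. Let $u_k\in T_{\alpha_k}(g_k)$ be a global minimizer of (8) with $\tilde\jmath=\hat\jmath$.

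By $(A_4)$, $\hat\jmath$ is nonnegative and vanishes only at $b$. Comparison with $u_g$ shows that $(u_k)$ is bounded in $V$ and that $\int_{\Gamma_3}\hat\jmath(u_k)\to0$. Every weak limit therefore belongs to $K$ and solves (3). Hence $u_k\to u_g$ in $H$, and
$$J(g)\le\frac12\|u_g-z_d\|_H^2+\frac Mp\limsup_k\|g_k\|_{L^p}^p\le\limsup_kJ_{\alpha_k}(g_k)\le J(g^*).$$
Thus $g=g^*$ and $\|g_k\|_{L^p}\to\|g^*\|_{L^p}$. Uniform convexity gives strong convergence. The states $u_k$ also give $\liminf J_{\alpha_k}(g_k)\ge J(g^*)$. This proves assertions 1 and 2, and the family of Step 1 proves assertion 3.

**Step 3. The converse.** Given $\varphi\in C_c^\infty(\Omega)$, define $\bar g$ by $|\bar g|^{p-2}\bar g=\varphi$, and take $z_d=u_{\bar g}-M\Delta\varphi$. If $u\in T_\alpha(g)$ or $u=u_g$, then
$$\int_\Omega(u-u_{\bar g})\Delta\varphi=-\int_\Omega(g-\bar g)\varphi.$$
Therefore
$$\frac12\|u-z_d\|_H^2+\frac Mp\|g\|^p_{L^p}=J(\bar g)+\frac12\|u-u_{\bar g}\|_H^2+M\,\mathcal D(g),\tag{20}$$
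where
$$\mathcal D(g)=\tfrac1p\|g\|_{L^p}^p-\tfrac1p\|\bar g\|_{L^p}^p-\int_\Omega\varphi\,(g-\bar g)\ge0 .$$
In particular, $g^*=\bar g$.

The functional $\mathcal D$ is coercive and strictly convex, and it vanishes only at $\bar g$. So $\mathcal D(g_\alpha)\to0$ implies weak convergence to $\bar g$, then convergence of the norms, and hence strong convergence. Assertion 1 and (20) now show that $\bar g\in\mathcal S$.

Such functions $\bar g$ are dense in $L^p$, since $g\mapsto|g|^{p-2}g$ is a homeomorphism of $L^p$ onto its dual. Hence $\mathcal S=L^p$, and Theorem 8 implies $(A)$. ∎

**Remark 10.** If the cost is minimized over both the control and the state, as in [11], then $(A_1)$ cannot be weakened for any $p$ or $d$. Indeed, let $\Gamma_3$ be a component of $\Gamma$ and let $(A_1)$ fail. By $H(j)$ and the intermediate value property of $\partial j$, there is $c\ne b$ with $0\in\partial j(c)$.

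The function $\bar u$ of Section 4, with $t=0$, then belongs to $T_\alpha(g_0)$ for every $\alpha$. For $z_d=\bar u$, the optimal values are at most $M\|g_0\|_{L^p}^p/p$. On the other hand, $M^{-1}\min J\to\infty$ as $M\to0$, since otherwise $\bar u=u_g$ for some $g$. Thus the optimal values do not converge to $\min J$ for small $M$. The same example shows that "almost every $g$" cannot be replaced by "every $g$" without $(A_1)$.

## 6. Conclusions

For position-independent superpotentials, under $H(\Gamma)$ and $H(j)$, hypothesis $(A)$ gives the convergence of all states for almost every internal energy. It also gives the convergence of the worst-case optimal values and of the almost optimal controls. When $\Gamma_3$ is a connected component of the boundary, $(A)$ is necessary as well.

In that geometry, the strict sign condition of [9, 11] is the exact criterion for $p>d$. The criterion becomes weaker at $p=d$, at $p=d/2$, and again for $p<d/2$. In the last range, which includes $L^2$ controls for $d\ge5$ and $L^p$ controls with $6/5<p<3/2$ for $d=3$, the strict sign condition is needed only on average along each segment ending at $b$.

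## References

1. P. Bartman-Szwarc, A. Ochal, D. A. Tarzia, *Finite element approximation of a hemivariational inequality for steady-state heat conduction: double-limit convergence of penalization and discretization*, arXiv:2609.35538.
2. H. Brezis, *How to recognize constant functions. Connections with Sobolev spaces*, Russian Math. Surveys 57 (2002), 693–708.
3. X. Cabré, N. Cónsul, M. Kurzke, *Minimizers for boundary reactions: renormalized energy, location of singularities, and applications*, arXiv:2603.06435.
4. X. Cabré, J. Solà-Morales, *Layer solutions in a half-space for boundary reactions*, Comm. Pure Appl. Math. 58 (2005), 1678–1732.
5. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
6. Ph. Clément, G. Sweers, *Existence and multiplicity results for a semilinear elliptic eigenvalue problem*, Ann. Scuola Norm. Sup. Pisa 14 (1987), 97–121.
7. E. N. Dancer, K. Schmitt, *On positive solutions of semilinear elliptic equations*, Proc. Amer. Math. Soc. 101 (1987), 445–452.
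8. L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
9. C. M. Gariboldi, S. Migórski, A. Ochal, D. A. Tarzia, *Existence, comparison, and convergence results for a class of elliptic hemivariational inequalities*, arXiv:2106.04702.
10. C. M. Gariboldi, D. A. Tarzia, *Convergence of distributed optimal controls on the internal energy in mixed elliptic problems when the heat transfer coefficient goes to infinity*, Appl. Math. Optim. 47 (2003), 213–230.
11. C. M. Gariboldi, D. A. Tarzia, *Distributed optimal control problems for a class of elliptic hemivariational inequalities with a parameter and its asymptotic behavior*, arXiv:2109.10668.
12. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
13. B. R. Hunt, T. Sauer, J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), 217–238.
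14. B. Kawohl, *Rearrangements and Convexity of Level Sets in PDE*, Lecture Notes in Math. 1150, Springer, 1985.
15. G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965), 189–258.
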